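# A Short Proof of Regional Input-to-State Stability for Online Gaussian Process MPC with Fixed Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Summary

Maiworm, Limon, and Findeisen state that model predictive control with a Gaussian process model learned online is recursively feasible and input-to-state stable, on a level set of the value function and for small prediction errors. We give a short, self-contained proof. As in their scheme, the hyperparameters are fixed and the noise variance is positive. As in their proof, the models share a terminal cost and a modulus of continuity. The key fact is that a new data point moves the posterior mean by at most a constant times the prediction error. Learning is therefore one more small disturbance, and the value function test of the original scheme is not needed. An example shows that this test does not suffice for arbitrary models. An appendix proves a local result for the variant that deletes its oldest data.

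## 1 Introduction

Model predictive control (MPC) computes its inputs from a prediction model, and Gaussian processes (GPs) [1] can refine that model during operation. Each refinement also changes the optimal cost, which is the usual Lyapunov function. This is one reason why few online GP schemes come with stability guarantees [2].

Maiworm, Limon, and Findeisen [3] consider an output feedback scheme without a terminal constraint. It accepts a data point only if the optimal cost at the preceding state does not increase. Their Theorem 1 states nominal stability, and their main result, Theorem 2, states input-to-state stability (ISS). Their argument imports a feasible region from Limon et al. [4] and a robustly invariant region from Limon et al. [5], and extends both to changing models. It then establishes uniform continuity of the value function and appeals to ISS-Lyapunov theory. Later guarantees concern other controllers, such as robust adaptive GP-MPC [6] or MPC with a fixed kernel model and proportional error bounds [7].

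The work closest to our approach is that of Köhler [8, Theorems 1, 3, and 6]. He bounds a least-mean-square parameter update by the prediction error and absorbs it into the inherent robustness of the controller. His setting has linearly parametrized Lipschitz dynamics, quadratic costs, and soft state constraints. We apply the same principle to the GP posterior, which gives the following.

- **A direct proof of both theorems of [3].** The only imported fact is the formula for Gaussian conditioning. The proof needs no acceptance test, no growth of feasible regions over time, no continuity of the value function, and no ISS-Lyapunov theorem.
- **A limit on generalization.** A remark in [3] extends the theorems to arbitrary models that pass the test. We give a counterexample and a corrected test.
- **Bounded memory.** The theorems of [3] are stated for the insertion of data, whereas Algorithm 1 there may also delete data. We prove local ISS for that variant separately.

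Several ingredients are known, and we prove them again for completeness. Lemma 2 and the monotonicity in the terminal weight follow [4]; see also [9]. Level sets on which the state constraints are inactive come from [5]. Estimating the cost of one feasible input sequence under perturbation is standard in the study of inherent robustness [5, 10]. Lemma 3 is a direct version of the implication from a dissipation inequality to ISS [11, 12].

Section 2 describes the system and Section 3 bounds one learning step. Section 4 proves the two theorems, Section 5 gives the counterexample, and Section 6 concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ have their usual meaning, and $\mathrm{id}$ is the identity.

## 2 Problem Formulation

The process is the nonlinear autoregressive system

$$
y_{k+1}=f(x_k,u_k)+\epsilon_k,\qquad x_k=[y_k\ \cdots\ y_{k-m_y}\ \ u_{k-1}\ \cdots\ u_{k-m_u}]^{\mathsf T},
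$$

with noise $\epsilon_k$ and constraints $u_k\in\mathcal U$, $x_k\in\mathcal X$, where $\mathcal U$ is compact. Soft output constraints are included in the stage cost. We shift coordinates so that the target state and input are zero.

A data set $D$ defines an output predictor $m_D(w)$ with regressor $w=(x,u)$. The state predictor $F_D(x,u)$ has first entry $m_D(x,u)$, and its other entries shift the stored signals. With $w_k=(x_k,u_k)$ and the prediction error $e_k=y_{k+1}-m_{D_k}(w_k)$,

$$
x_{k+1}=F_{D_k}(x_k,u_k)+[1\ 0\ \cdots\ 0]^{\mathsf T}e_k. \tag{1}
$$

In [3], Rule 1 proposes $D'=D_k\cup(w_k,y_{k+1})$ when the prediction error or the posterior variance exceeds a threshold. The proposal is accepted if

$$
V_{D'}(x_k)\le V_{D_k}(x_k), \tag{2}
$$

where $V_D$ is the value function defined in Section 4.1. We use only the consequence

$$
D_{k+1}=D_k\quad\text{or}\quad D_{k+1}=D_k\cup(w_k,y_{k+1}). \tag{3}
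$$

Our theorems thus cover all thresholds, with or without (2).

## 3 Gaussian Processes

Fix a prior mean, a noise variance $\sigma_n^2>0$, and a covariance function $c$ of the latent process with $c(w,w)\le\sigma_f^2$. The squared exponential kernel of [3] has this property. The bound is used only at regressors that occur in the proofs, so on a bounded domain any continuous kernel will do. Let $m_D$ and $c_D$ be the posterior mean and covariance, and put $L=\max\{1,\sigma_f/(2\sigma_n)\}$.

**Lemma 1 (One learning step).** *Let $D'=D\cup(w',y')$, $e=y'-m_D(w')$, and $p=c_D(w',w')$. Then, for every $w$,*

$$
\|F_{D'}(w)-F_D(w)\|=|m_{D'}(w)-m_D(w)|\le\frac{\sigma_f\sqrt p}{p+\sigma_n^2}\,|e|\le L|e|.
$$

*Proof.* Conditioning the posterior on one further observation gives

$$
m_{D'}(w)=m_D(w)+\frac{c_D(w,w')}{p+\sigma_n^2}\,e.
$$

Since $c_D(w,w)\le c(w,w)$, the Cauchy–Schwarz inequality gives $|c_D(w,w')|\le\sigma_f\sqrt p$. Finally, $p+\sigma_n^2\ge2\sigma_n\sqrt p$. ∎

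The constant $L$ depends neither on the number of data points nor on their location.

## 4 Gaussian Process Based Model Predictive Control

### 4.1 Optimization Problem

Fix a horizon $N\ge1$ and a weight $\lambda\ge1$. A *plan* from $x$ for the data set $D$ consists of inputs $\hat u_0,\dots,\hat u_{N-1}\in\mathcal U$ and states

$$
\hat x_0=x,\qquad \hat x_{i+1}=F_D(\hat x_i,\hat u_i),\qquad \hat x_0,\dots,\hat x_{N-1}\in\mathcal X.
$$

Its cost is

$$
\sum_{i=0}^{N-1}\ell(\hat x_i,\hat u_i)+\lambda V_f(\hat x_N).
$$

Let $V_D(x)$ be the least cost, with $V_D(x)=\infty$ if there is no plan. As in [3], the minimum is taken to be attained whenever a plan exists. The input $u_k$ is the first input of any optimal plan from $x_k$ for $D_k$. We abbreviate

$$
v_k=V_{D_k}(x_k),\qquad \ell_k=\ell(x_k,u_k).
$$

### 4.2 Nominal Stability

Let $\mathfrak D$ be a family containing all data sets used along the trajectories under consideration.

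**Assumption 1.** There are $\alpha,\alpha_2\in\mathcal K_\infty$, constants $a,\nu>0$, and a terminal law $\kappa_f$ such that:

1. $\ell(x,u)\ge\alpha(\|x\|)$ for all $u\in\mathcal U$, and $V_f\ge0$.
2. The set $\mathcal X_f=\{V_f\le\nu\}$ lies in $\mathcal X$ and contains the ball $\|x\|\le a$.
3. For $x\in\mathcal X_f$ and $D\in\mathfrak D$, we have $\kappa_f(x)\in\mathcal U$, $V_f(x)\le\alpha_2(\|x\|)$, and
$$
V_f\big(F_D(x,\kappa_f(x))\big)\le V_f(x)-\ell(x,\kappa_f(x)).
$$

This is Assumption 1 of [3] in the form used there, since their proof applies the terminal inequality to every updated data set. The ball exists whenever the control Lyapunov function $V_f$ is continuous at the origin.

Choose any $d>0$ such that $\ell\ge d$ outside $\mathcal X_f$, for example $d=\alpha(a)$. Define

$$
\bar r=Nd+\lambda\nu,\qquad \Omega_r^0=\{V_{D_0}\le r\},\qquad \mathcal X_N^0(\lambda)=\Omega_{\bar r}^0.
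$$

These are the regions of [3]. We also use the $\mathcal K_\infty$-functions

$$
\bar\alpha(s)=\lambda\alpha_2(s)+\bar r s/a,\qquad \psi=\bar\alpha\circ\alpha^{-1}+\mathrm{id},\qquad \chi=\alpha^{-1}\circ\psi.
$$

**Lemma 2 (A fixed model).** *Let Assumption 1 hold, let $D\in\mathfrak D$, and let $V_D(x)\le\bar r$. Then $V_D(x)\le\bar\alpha(\|x\|)$. Moreover, every optimal plan from $x$ ends in $\mathcal X_f$ and satisfies*

$$
V_D(\hat x_i)\le V_D(x)-\ell(x,\hat u_0),\qquad 1\le i\le N.
$$

*Proof.* Summing the terminal inequality and using $\lambda\ge1$ gives the following fact.

> (∗) From $z\in\mathcal X_f$, the law $\kappa_f$ keeps the state in $\mathcal X_f$. Any number of its steps, together with the final term $\lambda V_f$, costs at most $\lambda V_f(z)\le\lambda\nu$.

Hence $V_D(x)\le\lambda\alpha_2(\|x\|)$ if $\|x\|\le a$. Otherwise $V_D(x)\le\bar r\le\bar r\|x\|/a$. This proves the first claim.

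Suppose an optimal plan ends outside $\mathcal X_f$, so that its terminal term exceeds $\lambda\nu$. It cannot visit $\mathcal X_f$ earlier, because switching to $\kappa_f$ there would be cheaper by (∗). Its cost therefore exceeds $Nd+\lambda\nu=\bar r$, a contradiction.

Now prolong the plan by $i$ steps of $\kappa_f$, which does not increase its cost by (∗). Dropping the first $i$ steps saves at least $\ell(x,\hat u_0)$ and leaves a plan from $\hat x_i$. ∎

**Lemma 3 (Summation).** *Let Assumption 1 hold, let $s\ge0$, and let $\max\{v_0,\psi(s)\}\le r\le\bar r$. Suppose that, for each $j<k$,*

$$
v_j\le r\quad\Longrightarrow\quad v_{j+1}\le v_j-\ell_j+s. \tag{4}
$$

*Then $v_k\le r$ and*

$$
\alpha(\|x_k\|)\le v_k\le\psi\Big(\frac{\bar\alpha(\|x_0\|)}{k+1}+s\Big). \tag{5}
$$

*Proof.* If $v_j\le r$, Lemma 2 gives $v_j\le\bar\alpha(\alpha^{-1}(\ell_j))$. Considering the cases $\ell_j\ge s$ and $\ell_j<s$ in (4), we get

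$$
v_{j+1}\le\max\{v_j,\psi(s)\}. \tag{6}
$$

Thus $v_0,\dots,v_k\le r$. Summing (4) and using $\ell_k\le v_k$ gives $\ell_0+\dots+\ell_k\le v_0+ks$. Some $j\le k$ therefore satisfies

$$
\ell_j\le b:=\frac{\bar\alpha(\|x_0\|)}{k+1}+s.
$$

For this index $v_j\le\psi(b)$, and (6) carries the bound to time $k$. The lower bound in (5) follows from $\alpha(\|x_k\|)\le\ell_k\le v_k$. ∎

**Theorem 1 (Nominal stability).** *Consider the GP of Section 3 with updates (3). Let Assumption 1 hold and let $e_k\equiv0$. For every $\lambda\ge1$, the scheme is recursively feasible and the origin is asymptotically stable on $\mathcal X_N^0(\lambda)$. This set is nondecreasing in $\lambda$.*

*Proof.* By Lemma 1, the prediction model never changes. Lemma 2 then gives (4) with $s=0$ and $r=\bar r$, and Lemma 3 gives feasibility and asymptotic stability.

An optimal plan from $x\in\mathcal X_N^0(\lambda)$ ends in $\mathcal X_f$. Raising the weight to $\lambda'$ adds at most $(\lambda'-\lambda)\nu$ to its cost, so $x\in\mathcal X_N^0(\lambda')$. ∎

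### 4.3 Robust Stability

**Assumption 2.** There are a neighborhood $\mathcal S\subseteq\mathcal X$ of the origin and $\omega\in\mathcal K_\infty$ such that, for all $x,z\in\mathcal S$, $u\in\mathcal U$, and $D\in\mathfrak D$, each of

$$
\|F_D(x,u)-F_D(z,u)\|,\qquad|\ell(x,u)-\ell(z,u)|,\qquad|V_f(x)-V_f(z)|
$$

is at most $\omega(\|x-z\|)$.

The uniform continuity hypothesis of [3] is the case $\mathcal S=\mathcal X_N^0(\lambda)$, a set that contains $\mathcal X_f$ by (∗). The proof there also uses one modulus for all time steps.

Call a level $r\in(0,\bar r]$ *admissible* if there is $\varepsilon>0$ such that, for all $D\in\mathfrak D$, every point within distance $\varepsilon$ of $\{V_D\le r\}$ lies in $\mathcal S$. This corresponds to the choice in [3, 5] of a level at which the state constraints are inactive. It is not a further assumption: **every sufficiently small $r$ is admissible**, because $V_D(x)\ge\alpha(\|x\|)$. By (∗), each $\Omega_r^0$ is a neighborhood of the origin.

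**Theorem 2 (Input-to-state stability).** *Consider the GP of Section 3 with updates (3), and let Assumptions 1 and 2 hold. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. For every admissible $r$ there is $\mu>0$ such that, whenever*

$$
x_0\in\Omega_r^0\subseteq\mathcal X_N^0(\lambda),\qquad E:=\sup_k|e_k|\le\mu,
$$

*the scheme is recursively feasible, the constraints hold at all times, and*

$$
\|x_k\|\le\beta(\|x_0\|,k)+\gamma(E)\qquad\text{for all }k\ge0. \tag{7}
$$

*As $\mu$ decreases to zero, the region so certified can only grow, and it eventually contains any given admissible $\Omega_r^0$.*

*Proof.* Define $\mathcal K_\infty$-functions $\theta_0\le\theta_1\le\dots\le\theta_N$ and $\rho$ by

$$
\theta_0=\mathrm{id},\qquad\theta_{i+1}=\mathrm{id}+\omega\circ\theta_i,\qquad\rho=(N+\lambda)\,\omega\circ\theta_N.
$$

Let $\varepsilon$ be the margin of $r$. Choose $\mu>0$ so that every $t\in[0,L\mu]$ satisfies

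$$
\theta_N(t)\le\varepsilon,\qquad\psi(\rho(t))\le r, \tag{8}
$$

and put $t=LE$.

Suppose $v_k\le r$. Take an optimal plan $(\hat x_i,\hat u_i)$ for the old data set $D_k$, starting from the predicted successor $\hat x_0=F_{D_k}(x_k,u_k)$. By Lemma 2 at $x_k$, its cost is at most $v_k-\ell_k$. By Lemma 2 at $\hat x_0$, all its states lie in $\{V_{D_k}\le r\}$.

Apply the same inputs to the new model from the actual successor:

$$
z_0=x_{k+1},\qquad z_{i+1}=F_{D_{k+1}}(z_i,\hat u_i).
$$

We claim that $\|z_i-\hat x_i\|\le\theta_i(t)$ for $0\le i\le N$. For $i=0$ this follows from (1). If it holds for $i$, then $z_i,\hat x_i\in\mathcal S$ by (8), so Lemma 1 and Assumption 2 give

$$
\|z_{i+1}-\hat x_{i+1}\|\le t+\|F_{D_k}(z_i,\hat u_i)-F_{D_k}(\hat x_i,\hat u_i)\|\le t+\omega(\theta_i(t))=\theta_{i+1}(t).
$$

All $z_i$ therefore lie in $\mathcal S\subseteq\mathcal X$, and $(z_i,\hat u_i)$ is a plan for $D_{k+1}$. Comparing the two costs term by term yields

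$$
v_{k+1}\le v_k-\ell_k+\rho(t). \tag{9}
$$

Lemma 3 now applies with $s=\rho(t)$. It gives $v_k\le r$ for all $k$, and hence feasibility and constraint satisfaction. Since $\chi(s+s')\le\chi(2s)+\chi(2s')$, the bound (5) gives (7) with

$$
\beta(s,k)=\chi\Big(\frac{2\bar\alpha(s)}{k+1}\Big),\qquad\gamma(s)=\chi\big(2\rho(Ls)\big).
$$

These functions do not depend on $r$. The conclusions thus hold on the union of all admissible $\Omega_r^0$ for which (8) holds at $t=L\mu$. Decreasing $\mu$ preserves (8), and each admissible $r$ satisfies it eventually. ∎

**Remark 1 (Soft constraints and several outputs).** Suppose $\mathcal X$ is the whole space and Assumption 2 holds on a ball about the origin of radius greater than $\alpha^{-1}(\bar r)$. Then $\bar r$ is admissible, and Theorem 2 covers all of $\mathcal X_N^0(\lambda)$. The input dimension plays no role in the proofs. For several outputs with one GP each, apply Lemma 1 componentwise and take the largest $L$.

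**Remark 2 (Arbitrary learning methods).** Consider any models satisfying Assumptions 1 and 2, obtained for instance by deleting data or changing hyperparameters. Accept a candidate only if

$$
V_{D'}(x_{k+1})\le V_{D_k}(x_{k+1}). \tag{10}
$$

The state $x_{k+1}$ has already been measured when this decision is made. Both theorems then hold with $L=1$. Indeed, generating the $z_i$ with the old model shows that $V_{D_k}(x_{k+1})\le v_k-\ell_k+\rho(t)$, and (10) gives (9). In the nominal case, Lemma 2 and (10) give (4) directly.

## 5 A Counterexample for Arbitrary Models

The remark entitled "Generalization" in [3] asserts that the original test (2) suffices for general prediction models. The following example shows that it does not. Take $N=2$, any $\lambda\ge1$, $\mathcal X=\mathcal U=[-1,1]$, and

$$
F_+(x,u)=u-\max\{x,0\},\qquad F_-(x,u)=u-\min\{x,0\},
$$

$$
\ell(x,u)=|x|+3|u|,\qquad V_f(x)=5|x|,\qquad\kappa_f(x)=x/2,\qquad\nu=5.
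$$

All these functions are Lipschitz. Since $|F_\pm(x,x/2)|=|x|/2$, both models satisfy the terminal inequality with equality. Assumptions 1 and 2 therefore hold.

For $F_+$ and $x\le0$, zero inputs are optimal and $V_+(x)=|x|$. For $x>0$, every plan costs at least

$$
x+3|\hat u_0|+|\hat u_0-x|\ge2x+2|\hat u_0|,
$$

and zero inputs cost $2x$. Hence $V_+(x)=2x$ and the applied input is zero. By symmetry, $V_-(x)=V_+(-x)$, again with zero applied input.

Let the plant be $x_{k+1}=u_k-x_k$. Start with $F_+$ and any $x_0\in(0,1]$, and let the learner always propose the other model. At every step the prediction error is zero and test (2) reads $|x_k|\le2|x_k|$, so the proposal is accepted. The closed loop is $x_k=(-1)^kx_0$, which does not converge.

A proof for the scheme with test (2) must therefore use some property of the learning method, as Lemma 1 does. The decrease argument in [3] uses none. It evaluates under $D_{k+1}$ a state sequence computed with $D_k$, and that sequence need not be a trajectory of the new model.

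## 6 Conclusion

At fixed hyperparameters and positive noise variance, inserting a measurement changes a GP model by at most a constant times the prediction error. Under common terminal and continuity conditions, one comparison of two plans then handles both the disturbance and the learning step, and a summation gives regional ISS. The terminal condition is a real restriction, inherited from [3], because it requires every model to keep the target as an equilibrium. Relaxing it is a natural next step.

## Appendix: Deleting the Oldest Data Point

This appendix is not needed for Theorems 1 and 2. It treats the bounded memory in Algorithm 1 of [3], where the model can change even if $e_k=0$.

**Proposition 1.** *Consider the GP of Section 3 under Assumptions 1 and 2, with $|D_0|\le M$. Let data be accepted by any rule, and let the oldest point be deleted whenever the size exceeds $M$. Then there are $r',\mu>0$ such that recursive feasibility, constraint satisfaction, and an estimate of the form (7) hold for $x_0\in\Omega_{r'}^0$ and $E\le\mu$. Here $r',\mu,\beta,\gamma$ may depend on $D_0$ and $M$.*

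*Proof.* **Step 1: the model changes decay.** Let $K$ be the covariance matrix of a data set $D$, including noise, and let $\zeta$ be its outputs minus their prior means. Put $Q(D)=\zeta^{\mathsf T}K^{-1}\zeta\ge0$. In the notation of Lemma 1, block inversion gives

$$
Q(D')-Q(D)=\frac{e^2}{p+\sigma_n^2},\qquad\text{so}\qquad|m_{D'}-m_D|^2\le\sigma_f^2\big(Q(D')-Q(D)\big).
$$

Read backwards, this also describes a deletion.

Let $Q_n$ be the value of $Q$ after $n$ accepted updates, and let $\eta_n$ be the supremum of the absolute change in the mean at the next one. Between insertion and deletion, $Q$ is at most $Q_n+E^2/\sigma_n^2$. Therefore

$$
\eta_n^2\le2\sigma_f^2\big(Q_n-Q_{n+1}+2E^2/\sigma_n^2\big). \tag{11}
$$

After $M$ further updates, only the points inserted in those updates remain. Each has a residual $y-m_D(w)$ of modulus at most $E+\eta_n+\dots+\eta_{n+M-1}$. The residual vector is $R=\sigma_n^2K^{-1}\zeta$, so

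$$
Q=\sigma_n^{-4}R^{\mathsf T}KR\le\sigma_n^{-4}(M\sigma_f^2+\sigma_n^2)\|R\|^2.
$$

By Cauchy–Schwarz and (11), there are constants $C_1,C_2>0$ with

$$
Q_{n+M}\le C_1(Q_n-Q_{n+M})+C_2E^2,\qquad\text{so}\qquad Q_{n+M}\le\frac{C_1}{1+C_1}Q_n+C_2E^2.
$$

Also, (11) gives $Q_n\le Q_0+2ME^2/\sigma_n^2$ for $n<M$. Iterating the contraction and using (11) again, we obtain $C\ge1$ and $q\in(0,1)$, independent of the trajectory, such that

$$
\eta_n\le t_n:=C(q^n+E).
$$

**Step 2: small changes followed by one arbitrary change.** Fix an admissible $r$ and put $h_k=\bar\alpha(\|x_k\|)$. If $h_j\le r$, then $\|x_j\|\le a$, so (∗) gives $v_j\le h_j$ whichever data set is in use.

Suppose in addition that $k>j$, that $t\ge E$ satisfies (8), and that consecutive models among $F_{D_j},\dots,F_{D_{k-1}}$ differ by at most $t$. The proof of (9) applies to these steps, and Lemma 3 bounds $v_{k-1}$. Lemma 2 and (1) give $\|x_k\|\le\alpha^{-1}(v_{k-1})+t$. Together,

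$$
h_k+\rho(t)\le\xi\Big(\frac{h_j}{k-j}+\rho(t)\Big),\qquad\xi:=\bar\alpha\circ(\chi+\rho^{-1})+\mathrm{id}. \tag{12}
$$

No bound on the change from $D_{k-1}$ to $D_k$ is needed.

**Step 3: feasibility.** Cut the time axis where the first $n$ updates take effect. Use (12) with $t=E$ up to the $n$th cut and with $t=t_n$ afterwards. Writing $\xi^n$ for the $n$th iterate, we get

$$
h_k\le\xi\Big(\xi^n\big(h_0+\rho(E)\big)+\rho(t_n)\Big)\qquad\text{for all }k, \tag{13}
$$

provided that $t_n$ satisfies (8) and the right side is at most $r$. The second condition ensures inductively that $h_j\le r$ at every cut.

Choose first $n_0$ large and then $\delta,\mu>0$ small, so that both conditions hold for $n=n_0$, $h_0\le\delta$, and $E\le\mu$. All such trajectories satisfy $h_k\le r$ at all times, which gives feasibility and constraint satisfaction. Choose $r'\in(0,r]$ so small that $x_0\in\Omega_{r'}^0$ implies $h_0\le\delta$.

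**Step 4: the ISS estimate.** Since $h_k\le r$ is now known, (13) holds for every $n\ge n_0$. For $k\ge1$, one of the at most $n+1$ pieces of $[0,k]$ has length at least $k/(n+1)$. Starting the iteration of (12) on that piece shows that $h_0$ in (13) may be replaced by $\min\{h_0,(n+1)r/k\}$.

Let $H(\tau)$ be the supremum of $\|x_k\|$ over all these trajectories and times with $\|x_0\|/(k+1)+E\le\tau$. For $\tau>0$, this condition implies $\|x_0\|\le\sqrt\tau$ or $k+1\ge1/\sqrt\tau$. For fixed $n$, both $E$ and the minimum above therefore tend to zero uniformly as $\tau\to0$. Consequently,

$$
\limsup_{\tau\to0}\bar\alpha(H(\tau))\le\xi\big(\rho(Cq^n)\big)\qquad\text{for all }n\ge n_0.
$$

Letting $n\to\infty$ gives $H(\tau)\to0$. As $H$ is bounded and nondecreasing, it has a majorant $\Gamma\in\mathcal K_\infty$. Hence

$$
\|x_k\|\le\Gamma\Big(\frac{2\|x_0\|}{k+1}\Big)+\Gamma(2E).\qquad∎
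$$
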